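\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Policy Choice and Dynamic Programming:\\
The Welfare Loss of Exploration Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploration sampling was introduced by \citet{KS} as a tractable substitute for the dynamic program that maximizes expected welfare in policy choice. We determine how much welfare the substitution costs. With $k\ge3$ treatments, binary outcomes, uniform priors and $M$ units, the loss is of exact order $M^{-3/2}\log\log M$. In particular, the prior-averaged policy regrets of exploration sampling and of the dynamic program have ratio tending to one, although \citet{Ariu} showed that the optimality originally claimed at fixed parameters is false. The iterated logarithm arises when the second and third best treatments are nearly tied and the best one is neglected. Exploration sampling is a critical case: raising its assignment weights to any positive power below one removes the iterated logarithm, and any power above one makes the loss polynomially larger.
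\end{abstract}

\section{Introduction}
\citet{KS} treat policy choice as a Bayesian decision problem. A policymaker runs an experiment in waves, adopts one treatment, and wants its expected outcome to be as large as possible. The best design solves a dynamic program, which quickly becomes too large to compute. Exploration sampling is their substitute for it.

The theorem offered in support of the substitute does not compare it with the dynamic program. It asserts an optimal exponential rate of regret at each fixed parameter. \citet{Ariu} refute this assertion and prove optimality for a different objective, the posterior weighted policy regret. This leaves open how much expected welfare a policymaker gives up by running exploration sampling instead of solving the dynamic program.

We answer this question for the uniform prior, the default in \citet{KS}. With $M$ units, the loss lies between two constant multiples of $M^{-3/2}\log\log M$, while the regret of the dynamic program is of order $1/M$. Exploration sampling is therefore asymptotically optimal for the objective that motivated it, with no tuning, forced exploration or knowledge of the horizon. It is not optimal to second order. We identify the reason and show that a one-parameter change reduces the loss to $O(M^{-3/2})$.

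Section~\ref{sec:setting} gives the setting and earlier results. Section~\ref{sec:neglect} describes the parameters at which exploration sampling loses welfare, and Section~\ref{sec:main} states the main theorem. The appendices contain all proofs.

\section{Problem Setting and Existing Results}\label{sec:setting}

\subsection*{Problem Setting}
There are $k\ge3$ treatments, and treatment $d$ has Bernoulli outcomes with mean $\theta_d$. Under the prior, $\bt=(\theta_1,\dots,\theta_k)$ is uniform on $[0,1]^k$. The experiment has $T$ waves of a fixed size $N\ge1$, and $M=NT$. A design assigns the units of each wave using the outcomes of earlier waves. It may be randomized and may depend on $T$. At the end, the policymaker adopts a treatment $d_T^*$ with the largest posterior mean.

\subsection*{Prior-Averaged Policy Regret}
The expected policy regret at $\bt$ and its prior average are
\[
\R_\bt(T)=\E_\bt\Big[\max_d\theta_d-\theta_{d_T^*}\Big],\qquad
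\B(T)=\int_{[0,1]^k}\R_\bt(T)\,d\bt .
\]
Expected welfare equals $k/(k+1)-\B(T)$. The dynamic program attains the minimum $\B^*(T)$ of $\B(T)$ over all designs, so the \emph{welfare loss} of a design is $\B(T)-\B^*(T)$.

\subsection*{Exploration Sampling}
Let $p_d$ be the posterior probability, at the start of a wave, that treatment $d$ is the best. For $\gamma>0$, \emph{exploration sampling with power $\gamma$} assigns each unit of the wave independently, choosing treatment $d$ with probability
\[
q_d=\frac{\big(p_d(1-p_d)\big)^\gamma}{\sum_{j}\big(p_j(1-p_j)\big)^\gamma}.
\]
We write $\B_\gamma(T)$ for its prior-averaged regret. The rule of \citet{KS} is $\gamma=1$. We randomize instead of rounding $q_dN$ down, so that the rule is meaningful for every $N\ge1$. Tempering posterior probabilities by a power is a familiar device in clinical trials \citep{TW}.

\subsection*{Existing Results}
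Building on \citet{Russo} and \citet{Shang}, Theorem~4.1 of \citet{Ariu} shows that under exploration sampling the posterior weighted policy regret decays, almost surely, at the best exponential rate available to designs that give half of the units to the best treatment. This is a limit along sample paths at a fixed $\bt$. It does not control $\B_1(T)$, which depends on rare paths and on gaps that shrink with $T$.

The closest work on $\B(T)$ is \citet{KAKQ}. For the uniform prior their constant is
\[
C_k=\frac{k-1}{k+1}.
\]
For every $\epsilon>0$, they attain $(1+\epsilon+o(1))C_k/M$ with a two-stage design that knows the horizon. They prove the lower bound $(1-o(1))C_k/(4.8M)$ and conjecture that the factor $4.8$ can be removed. \citet{Kato} reports matching leading constants, also with a two-stage design. We therefore claim no novelty for the leading constant. Neither of these results covers exploration sampling or has the precision needed to see its welfare loss.

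\begin{remark}[Fixed parameters]
Results at fixed $\bt$ are largely negative. No design matches the optimal static exponent at every parameter \citep{Ariu,Degenne,Goldberger}. Designs that track optimal shares can have subexponential error \citep{WZ,LW}, and so can the Bayes-optimal design in a Gaussian model \citep{Komiyama}. \citet{FG} show that an unlucky start for the best arm gives heavy tails to cumulative regret. The same kind of event drives the next section.
\end{remark}

\section{Where Exploration Sampling Loses Welfare}\label{sec:neglect}
We begin informally. With prior probability of order $M^{-1/2}$, two treatments are within $M^{-1/2}$ of each other. If they are the two best, exploration sampling splits almost all units evenly between them, and no design does appreciably better. These parameters produce the term $C_k/M$.

A near tie between the second and third best treatments is about as likely. Suppose that the best treatment then starts badly. Ordinarily it would be rescued by the normalization: once an apparent winner emerges, $\sum_jp_j(1-p_j)$ becomes tiny, and even a small $p_d$ yields a large $q_d$. Here the two rivals never separate, the normalizing sum stays of order one, and the rescue fails. The following theorem quantifies this.

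\begin{theorem}[Neglect of the best treatment]\label{thm:neglect}
Let $\gamma\ge1$. There is $c>0$ such that the following holds for all large $T$. Suppose that
\[
\theta_2\in[0.4,0.5],\qquad \theta_2-M^{-1/2}\le\theta_3\le\theta_2,\qquad \theta_d\le0.1\ \ (d\ge4),\qquad\theta_1=\theta_2+\Delta,
\]
where $0<\Delta\le(\log M)^{-2}$ and $L:=\log(M\Delta^2)\ge\sqrt{\log M}$. Then exploration sampling with power $\gamma$ satisfies
\[
\Pb_\bt(d_T^*\ne1)\ge\frac{cL}{(M\Delta^2L^2)^{1/\gamma}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:neglect}. For $\gamma=1$, the regret at these parameters is at least $c/(M\Delta\log(M\Delta^2))$. Integrating over $\Delta$ gives order $M^{-1}\log\log M$, and the near tie contributes a further factor $M^{-1/2}$.

\section{Main Theorem}\label{sec:main}
The main theorem shows that no other source of loss is of larger order.

\begin{theorem}[Welfare loss of exploration sampling]\label{thm:main}
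Fix $k\ge3$, $N\ge1$ and $\gamma>0$. There are constants $c,C>0$ such that the following statements hold for all large $T$.
\begin{description}
\item[(1)] For exploration sampling itself,
\[
c\,\frac{\log\log M}{M^{3/2}}\le \B_1(T)-\B^*(T)\le C\,\frac{\log\log M}{M^{3/2}},
\]
where $\B^*(T)=C_k/M+O(M^{-3/2})$. In particular, $\B_1(T)/\B^*(T)\to1$.
\item[(2)] If $\gamma<1$, then $\B_\gamma(T)-\B^*(T)\le CM^{-3/2}$.
\item[(3)] If $\gamma>1$, then $\B_\gamma(T)-\B^*(T)\ge cM^{-1/2-1/\gamma}(\log M)^{-3}$. In particular, $\B_\gamma(T)/\B^*(T)\to\infty$ if $\gamma>2$.
\end{description}
\end{theorem}

In terms of sample size, exploration sampling needs of order $\sqrt M\log\log M$ additional units to match the dynamic program run on $M$ units. With square-root weights it needs $O(\sqrt M)$.

\begin{remark}[Scope]
The theorem concerns uniform priors and fixed $k$ and $N$. We do not identify the constant in front of the iterated logarithm, and we make no claim that a power below one helps in small samples.
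\end{remark}

The lemmata behind Theorem~\ref{thm:main} are stated in Appendix~\ref{app:key}. The theorem is deduced from them in Appendix~\ref{app:main}, and the longer lemmata are proved in Appendices~\ref{app:test}--\ref{app:waste}.

\appendix

\section{Auxiliary Results}\label{app:aux}
Throughout, $T$ is large. Positive constants $c,C$ depend only on $k,N,\gamma$ and may change from line to line.

Given $\bt$, we draw in advance an infinite \emph{table} of independent outcomes for each treatment. The $n$th unit assigned to a treatment reveals the $n$th entry of its table. For one table, let $S_n$ be the sum of the first $n$ entries, $\hat x_n=S_n/n$, and $\cF_n$ the $\sigma$-field of these entries. The posterior probability that the mean exceeds $y$ is
\[
\pi_n(y)=\Pb\big(\mathrm{Bin}(n+1,y)\le r\big)\Big|_{r=S_n}.
\]
We add a subscript $d$ to specify the table. Within a wave, $m_d$ is the number of observations of treatment $d$ at the start of the wave, and $\pi^{(d)}=\pi_{d,m_d}$. Put $\phi(x)=\arcsin\sqrt x$ and $\chi^2(x,y)=(x-y)^2/(y(1-y))$. Let $\dKL$ be the Bernoulli Kullback--Leibler divergence and $\Phi$ the standard normal distribution function.

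\begin{proposition}[Published results]\label{prop:cited}\
\begin{enumerate}
\item[(a)] \textup{\citep{ZS}} For integers $0\le r\le ny$, $\Pb(\mathrm{Bin}(n,y)\le r)\ge\Phi\big(-\sqrt{2n\dKL(r/n,y)}\big)$.
\item[(b)] \textup{\citep{HB}} If martingale differences $X_i$ have nonrandom conditional variances summing to one, then $\sup_z|\Pb(\sum_iX_i\le z)-\Phi(z)|\le C(\sum_i\E|X_i|^3)^{1/4}$.
\item[(c)] \textup{\citep{LV}} A log-concave density on $\mathbb R$ has mass at least $1/e$ on each side of its mean.
\end{enumerate}
\end{proposition}

\begin{lemma}[One table]\label{lem:table}
Let $y\in(0,1)$, and let the table have mean $\theta$.
\begin{enumerate}
\item[(a)] $(x-y)^2\le(\phi(x)-\phi(y))^2\le\dKL(x,y)\le\chi^2(x,y)$. If $|\phi(x)-\phi(y)|\le\min\{\phi(y),\pi/2-\phi(y)\}$, then $\chi^2(x,y)\le16(\phi(x)-\phi(y))^2$.
\item[(b)] $\Pb(\sup_{m\ge n}|\phi(\hat x_m)-\phi(\theta)|\ge z)\le2e^{-nz^2}$. The posterior mass of $\{x:|\phi(x)-\phi(\hat x_n)|\ge z\}$ after $n$ entries is also at most $2e^{-nz^2}$. Both bounds remain true with $\phi$ omitted.
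\item[(c)] Let $x=S_n/(n+1)$. Then $\pi_n(y)\ge\frac14e^{-2(n+1)\dKL(x,y)}$, and $\pi_n(y)\ge\frac12$ if $x\ge y$. Moreover,
\[
\min\{\pi_n(y),1-\pi_n(y)\}\ge\frac14\exp\Big(-\frac{2(|S_n-ny|+1)^2}{(n+1)y(1-y)}\Big).
\]
\item[(d)] Suppose $x=S_n/(n+1)<y$. Let $b$ be the probability function of $\mathrm{Bin}(n+1,y)$ and $f_n$ the posterior density. Then
\[
\frac{b(S_n)}{\pi_n(y)}\ge\frac{y-x}{y(1-x)},\qquad \frac{f_n(y)}{\pi_n(y)}\ge\frac{(n+1)(y-x)}{y(1-y)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\phi'\ge1$. With $t=\phi(x)-\phi(y)$, the Hellinger affinity of the two Bernoulli laws is $\cos t$, so $\dKL\ge-2\log\cos t\ge t^2$. The bound $\dKL\le\chi^2$ is standard. Finally, $x-y=\sin t\,\sin(2\phi(y)+t)$ and $4y(1-y)=\sin^22\phi(y)$, and the hypothesis gives $|t|\le\sin2\phi(y)$.

(b) The first bound is the maximal Chernoff inequality combined with (a). For $y>\hat x_n$, dropping one binomial trial gives $\pi_n(y)\le e^{-n\dKL(\hat x_n,y)}$. The lower tail is symmetric.

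(c) Use Proposition~\ref{prop:cited}(a), the inequality $\Phi(-z)\ge e^{-z^2}/4$, and the monotonicity of $\pi_n$. The display follows from $\dKL\le\chi^2$ and the symmetry between successes and failures.

(d) For $j\le S_n$ we have $b(j-1)/b(j)\le x(1-y)/(y(1-x))$. Summing a geometric series gives the first bound. The second follows from $f_n(y)=(n+1)(1-x)b(S_n)/(1-y)$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $Z_1,\dots,Z_T\in[0,1]$ be adapted, and let $\bar Z_t$ be the conditional mean of $Z_t$ given the past. Then $\E\sum_t\bar Z_t=\E\sum_tZ_t$, and $\Pb(\sum_t\bar Z_t\ge2\sum_tZ_t+2z)\le e^{-z}$.
\end{lemma}

\begin{proof}
The identity is immediate. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\bar Z_s/2-Z_s)$ is a supermartingale.
\end{proof}

We use the identity as follows. If each wave of a predictable class triggers, with probability at least $a$, an event that can happen at most $j$ times, then the class contains at most $j/a$ waves in expectation.

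\begin{lemma}[Assignment probabilities]\label{lem:q}
Let $g_d=p_d(1-p_d)$ and $G=\sum_dg_d=\sum_{i\ne j}p_ip_j$. Then
\[
c(g_d/G)^\gamma\le q_d\le C(g_d/G)^\gamma,\qquad g_d/G\ge p_d/2.
\]
If $\gamma\le1$, then $q_d\le1/2$.
\end{lemma}

\begin{proof}
We have $G/k\le\max_dg_d\le G$ and $G\le g_d+1-p_d\le2(1-p_d)$. Also $g_d=\sum_{j\ne d}p_dp_j\le\sum_{j\ne d}g_j$, and $x\mapsto x^\gamma$ is subadditive for $\gamma\le1$. For $\gamma=1$ these bounds are due to \citet{KS}.
\end{proof}

\section{Proof of Theorem~\ref{thm:neglect}}\label{app:neglect}
Let $c_0$ and $\eta$ be small constants chosen below. No constant $c$ or $C$ depends on $\eta$ until the last line of the proof. Put
\[
y=\theta_2,\quad D=\Delta L,\quad J=(MD^2/\eta)^{1/\gamma},\quad n=\lceil c_0L/D^2\rceil,\quad s=\lceil D^{-2}\rceil,
\]
and let $n_1=\lceil n/\sqrt L\rceil$ and $n_2=\lceil L^2/\Delta^2\rceil$. For large $T$,
\[
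D\le1/\log M,\qquad L/\gamma\le\log J\le2L,\qquad \log M\le L^2,\qquad n\le n_2\le\min\{M,CnL^3\}.
\]
All $o(\cdot)$ terms are uniform in $\bt$.

\textbf{Step 1: An unlucky table for treatment 1.}
In this step all quantities refer to table 1. Let $\tau$ be the first $m$ with $\pi_m(y)\le1/J$. For a constant $K$, consider the conditions
\begin{enumerate}
\item[(i)] $\pi_m(y)\ge J^{-1/2}$ for $m\le n$;
\item[(ii)] $y-3D\le\hat x_m\le y-D/2$ for $n/2\le m\le\tau$;
\item[(iii)] $\pi_m(y-\Delta)\le K/J$ for $\tau\le m\le\tau+s$.
\end{enumerate}
We show that they hold together with probability at least $cL/J$.

Let $E$ be the event that (i) and (ii) hold. On $E$, Lemma~\ref{lem:table}(b) gives $n<\tau\le CL/D^2$. Suppose first that the table has mean $\vartheta\in[y-2D,y-D]$. By Lemma~\ref{lem:table}(b), condition (ii) holds with probability $1-o(1)$. Applying the same bound on dyadic blocks shows that $\max_{m\le n}m(\hat x_m-\vartheta)^2\le C\log\log M$ with probability $1-o(1)$. Lemma~\ref{lem:table}(c) then gives $-\log\pi_m(y)\le C(\log\log M+nD^2)$ for $m\le n$, which implies (i) if $c_0$ is small. Hence $\bar\Pb(E)\ge D/2$, where $\bar\Pb$ is the law of a table whose mean is uniform on $[0,1]$.

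On $\cF_\tau$, the density of $\Pb_{\theta_1}$ with respect to $\bar\Pb$ is $f_\tau(\theta_1)$ when $\tau<\infty$. The binomial representation gives $\pi_\tau(y)\ge(1-y)\pi_{\tau-1}(y)\ge1/(2J)$. By Lemma~\ref{lem:table}(d), $f_\tau(y)\ge cL/(DJ)$ on $E$. Also, on $E$ and for $|z-y|\le\Delta$,
\[
|(\log f_\tau)'(z)|=\frac{\tau|\hat x_\tau-z|}{z(1-z)}\le\frac{CL}{D}=\frac C\Delta .
\]
Thus $f_\tau$ varies by a bounded factor on $[y-\Delta,y+\Delta]$. It follows that
\[
\Pb_{\theta_1}(E)\ge cL/J,\qquad\text{and}\qquad \pi_\tau(y-\Delta)\le C\pi_\tau(y)\le C/J\ \text{ on }E.
\]

Now condition on a history in $E$ up to time $\tau$. Under $\bar\Pb$, $\pi_m(y-\Delta)$ is a martingale, so (iii) fails with probability at most $C/K$. The posterior gives mass at least $1/2$ to $[y-4D,y]$. Hence, for some mean $\vartheta$ in this interval, (iii) fails with probability at most $2C/K$. Since $(1+\chi^2(\theta_1,\vartheta))^s\le C$, the Cauchy--Schwarz inequality bounds the failure probability under $\theta_1$ by $C/\sqrt K$. Choose $K$ so that this is at most $1/2$.

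\textbf{Step 2: Typical tables for the other treatments.}
Put $\Lambda_H(m)=2+\log((H+1)/(m+1))$. For a large constant $K'$, the following hold together with probability at least $c$, independently of table 1:
\begin{align*}
(S_{d,m}-my)^2&\le K'm\log\Lambda_H(m)&&\text{for }d\in\{2,3\},\ H\in\{n_1,M\},\ m\le H,\\
\hat x_{d,m}&\le0.2&&\text{for }d\ge4,\ m\ge1.
\end{align*}
For the first line, note that $m(\theta_d-y)^2\le1$. By Lemma~\ref{lem:table}(b), the failure probability on the block $2^{-i-1}H<m\le2^{-i}H$ is at most $C(i+2)^{-cK'}$. For each $d\ge4$, the second line has probability at least $1/2$, by the maximal inequality for the reverse martingale $\hat x_{d,m}$.

For $d\ge4$ and $m\ge1$, the posterior mean is then at most $1/3$. Hence $1-\pi_{d,m}(y)\ge1/6$ for all $m\ge0$. For $d\in\{2,3\}$, Lemma~\ref{lem:table}(b) and (c), together with $\Lambda_M\le CL^2$, give
\begin{align}
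\min\{\pi_{d,m}(y),1-\pi_{d,m}(y)\}&\ge c\Lambda_H(m)^{-C}&&\text{if }m\le H,\label{eq:env}\\
1-\pi_{d,m}(y-z)&\le2e^{-mz^2/4}&&\text{if }m\le M,\ z>0,\ mz^2\ge L^{1/4}.\label{eq:tail}
\end{align}

\textbf{Step 3: Treatment 1 stalls.}
Fix tables as in Steps 1 and 2, so that only the assignments are random.

While $m_1<n$, we have $p_1\ge\pi^{(1)}(y)\prod_{d\ge2}(1-\pi^{(d)}(y))\ge cJ^{-1/2}L^{-C}$. By Lemmata~\ref{lem:count} and \ref{lem:q}, the expected number of such waves is at most
\[
CnJ^{\gamma/2}L^C\le CML^CJ^{-\gamma/2}/\eta=o(T).
\]
So $m_1$ reaches $n$ with probability $1-o(1)$.

Call a wave \emph{slow} if $n/2\le m_1\le\tau+s$, and write $\mu=\min\{m_2,m_3\}$. In a slow wave $\pi^{(1)}(y)\le1/2$, by (ii) and (iii). If also $\max\{m_2,m_3\}\le H$, where $H\in\{n_1,M\}$, then \eqref{eq:env} gives $p_2,p_3\ge c\Lambda_H(\mu)^{-C}$. Since $G\ge p_2p_3$,
\begin{equation}\label{eq:slow}
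q_2,q_3\ge c\Lambda_H(\mu)^{-C},\qquad q_1\le Cp_1^\gamma\Lambda_H(\mu)^C.
\end{equation}
Each of treatments 2 and 3 leaves a given count only once. Hence the expected number of these waves with $\mu=m$ is at most $C\Lambda_H(m)^C$. We also use $\sum_{m\le H}\Lambda_H(m)^C\le CH$ and
\begin{equation}\label{eq:p1}
p_1\le\pi^{(1)}(y-z)+1-\pi^{(d)}(y-z)\qquad(d=2,3).
\end{equation}

Consider the waves with $n/2\le m_1<n$ and $\mu<n_2$. Those with $\max\{m_2,m_3\}\le n_1$ number at most $Cn_1=o(n)$ in expectation. In the others, (ii), \eqref{eq:tail} and \eqref{eq:p1} with $z=D/4$ give $p_1\le Ce^{-c\sqrt L}$. By \eqref{eq:slow}, they give treatment 1 at most $Cn_2L^Ce^{-c\sqrt L}=o(n)$ units in expectation. Crossing the range $[n/2,n)$ takes at least $n/2-N$ units. Therefore, with probability $1-o(1)$, we have $\mu\ge n_2$ by the time $m_1$ reaches $n$.

In waves with $\tau\le m_1\le\tau+s$ and $\mu\ge n_2$, taking $z=\Delta$ gives $p_1\le K/J+2e^{-L^2/4}\le C/J$. By \eqref{eq:slow} with $H=M$, these waves give treatment 1 at most $CMJ^{-\gamma}\le C\eta s$ units in expectation. Passing $\tau+s$ takes at least $s-N\ge s/2$ such units. For small $\eta$, this has probability at most $1/4$.

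With probability at least $1/2$, the experiment thus ends with $n\le m_1\le\tau+s$ and $m_2\ge n_2$. Then $\pi^{(1)}(y-\Delta)=o(1)$ by (ii) or (iii), and $1-\pi^{(2)}(y-\Delta)=o(1)$ by \eqref{eq:tail}. By Proposition~\ref{prop:cited}(c), the posterior mean of treatment 1 is below $y-\Delta$ and that of treatment 2 is above it. Hence $\Pb_\bt(d_T^*\ne1)\ge cL/J$, which is the claim. \qed

\section{Key Lemmata}\label{app:key}
Label the treatments so that $\theta_1>\dots>\theta_k$, and write $\phi_d=\phi(\theta_d)$. Define
\[
u=\sqrt M(\phi_1-\phi_2),\qquad v=\sqrt M\min\{\pi/2-\phi_2,\ \phi_2-\phi_3,\ \dots,\ \phi_{k-1}-\phi_k\},
\]
and put $\sigma=\sin2\phi_2$ and $\kappa=1/(\sigma\sqrt M)$. Note that $v$ does not involve $\theta_1$. The ordered vector $(\phi_d)$ has prior density $k!\prod_d\sin2\phi_d\le k!\,\sigma$. A linear change of variables therefore gives, for every $F\ge0$,
\begin{equation}\label{eq:prior}
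\E F(u,v)\le\E\frac{F(u,v)}\sigma\le\frac CM\int_0^{2\sqrt M}\!\!\int_0^\infty F(u,v)\,du\,dv.
\end{equation}
For a large constant $v_0$, let
\[
\cC=\{\bt: v\ge v_0,\ u\le v^{1/16}\}.
\]
On $\cC$ the only close contest is between the two best treatments. Since $\sigma\ge v/\sqrt M$, we have $M^{-1/2}\le\kappa\le1/v$. Also $\sigma/2\le\sin2z\le2\sigma$ whenever $|z-\phi_2|\le v/(4\sqrt M)$. Put $h(A)=\log\log A$ if $\gamma=1$, and $h(A)=1$ if $\gamma<1$.

The first lemma says that, when the two best treatments are tested against their swap, it hardly matters how the observations are divided between them. \citet{Adusumilli} uses the first-order version of this indifference. We need an error bound.

\begin{lemma}[Testing a swap]\label{lem:test}
Let $\bt\in\cC$, and let $\bt'$ be obtained by exchanging $\theta_1$ and $\theta_2$. Consider any adaptive experiment that takes exactly $M'\in[M/2,M]$ observations from treatments 1 and 2 together, and any number from the others. The smallest sum of the two error probabilities of a test of $\bt$ against $\bt'$ is
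\[
2\Phi\big(-u\sqrt{M'/M}\big)+O(\kappa e^{-cu^2}).
\]
\end{lemma}

The second lemma is the source of the iterated logarithm in the upper bound. Measuring delay by reciprocals of posterior tail probabilities goes back to \citet{AG}. For one table, an integer $\nu\ge1$, $y\in(0,1)$ and $A>0$, put
\[
\Psi_{y,A,\nu}=\one\Big\{\sum_{n<\nu}\pi_n(y)^{-\gamma}\ge\frac A4\Big\}+\exp\Big(-\frac A4\min_{n<\nu}\pi_n(y)^\gamma\Big).
\]
This is nonincreasing in each entry of the table, so $\E_\theta\Psi_{y,A,\nu}$ is nonincreasing in $\theta$.

\begin{lemma}[Cost of delay]\label{lem:delay}
Let $\gamma\le1$. There is a constant $\varepsilon>0$ such that, for all $y\in(0,1)$ and $1\le\nu\le\varepsilon A$,
\[
\int_y^1(\theta-y)\,\E_\theta\Psi_{y,A,\nu}\,d\theta\le C\,\frac{h(A)}A.
\]
\end{lemma}

The third lemma connects $\Psi$ with the design. Given a level $\nu$, call treatment $d$ \emph{mature} in a wave if $m_d\ge\nu$. Call the wave \emph{quiet} if $\sum_{d\text{ immature}}g_d\le G/8$.

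\begin{lemma}[Quiet waves]\label{lem:quiet}
Condition on all tables. The following hold with constants that do not depend on $\nu$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-\nu}$, all but $C_1\nu$ waves are quiet.
\item[(b)] In a quiet wave, $\sum_{d\text{ immature}}p_d\le1/4$ and $G\le2\sum_{i\ne j\text{ mature}}p_ip_j$. Suppose also that, with posterior probability at least $1/2$, all mature treatments have means below $y$. Then $q_j\pi^{(j)}(y)^{-\gamma}\ge cG^{-\gamma}$ for every immature $j$.
\item[(c)] The sum of $q_j\pi^{(j)}(y)^{-\gamma}$ over the waves in which $j$ is immature reaches $A$ with probability at most $\Psi_{y,A,\nu}$, evaluated on table $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:q}, a wave that is not quiet assigns an immature treatment with probability at least $c$. This can happen in at most $k\nu$ waves. Apply Lemma~\ref{lem:count}.

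(b) The first two claims follow from $p_d\le2g_d/G$ and $G\le\sum_{i\ne j\text{ mature}}p_ip_j+2\sum_{d\text{ immature}}g_d$. If all mature means are below $y$ and some immature mean is above $y$, the best treatment is immature. By posterior independence, all immature means are therefore below $y$ with probability at least $1/2$. Hence $p_j\ge\pi^{(j)}(y)/4$. Since $1-p_j\ge3/4$, Lemma~\ref{lem:q} gives the claim.

(c) Let $a=\min_{n<\nu}\pi_{j,n}(y)^\gamma$. Set $Z_t=a\,\pi^{(j)}(y)^{-\gamma}$ if $j$ is immature and is assigned in wave $t$, and $Z_t=0$ otherwise. Each count is left only once, so $\sum_tZ_t\le a\sum_{n<\nu}\pi_{j,n}(y)^{-\gamma}$. If the right side is below $aA/4$, apply Lemma~\ref{lem:count} with $z=aA/4$. Otherwise $\Psi\ge1$.
\end{proof}

\begin{lemma}[Few units are wasted]\label{lem:waste}
Let $\gamma\le1$ and $\bt\in\cC$. Put $\bar m=\lceil C_2Mv^{-7/4}\rceil$, where $C_2$ is a suitable constant that does not depend on $v_0$. Treatments $3,\dots,k$ together receive more than $\bar m$ units with probability at most $Ce^{-cv^{1/8}}\sqrt{h(M)}/\sigma$.
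\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Step 1 gives a lower bound for every design. Steps 2--5 show that, for $\gamma\le1$,
\begin{equation}\label{eq:upper}
\B_\gamma(T)\le C_k/M+Ch(M)M^{-3/2}.
\end{equation}
Step 6 combines these bounds with Theorem~\ref{thm:neglect}.

\textbf{Step 1: A lower bound on $\cC$.}
The two largest means have joint density $k(k-1)\theta_2^{k-2}$. With $t=\phi_1-\phi_2$, we have $(\theta_1-\theta_2)\,d\theta_1=(\sigma^2t+O(t^2))\,dt$. Extending the integral over $t$ from $[0,\pi/2-\phi_2]$ to $[0,\infty)$ costs $O(M^{-3/2})$ after integration over $\theta_2$. Since $\int_0^\infty z\Phi(-z)\,dz=1/4$ and $\sigma^2=4\theta_2(1-\theta_2)$,
\begin{equation}\label{eq:lead}
\E[(\theta_1-\theta_2)\Phi(-u)]=\frac{k(k-1)}M\int_0^1x^{k-1}(1-x)\,dx+O(M^{-3/2})=\frac{C_k}M+O(M^{-3/2}).
\end{equation}
Outside $\cC$ we have $v\le v_0+u^{16}$. Thus \eqref{eq:prior} gives
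\begin{equation}\label{eq:small}
\E\big[e^{-cu^2}\one_{\cC^c}\big]\le\frac CM,\qquad \E\big[e^{-cu^2}(\kappa+v^{-7/4})\one_{\cC}\big]\le\frac CM .
\end{equation}

Take any design and $\bt\in\cC$. Pad the experiment with extra observations until the two best treatments have $M$ in total. Lemma~\ref{lem:test} gives
\[
\R_\bt(T)+\R_{\bt'}(T)\ge(\theta_1-\theta_2)\big(2\Phi(-u)-C\kappa e^{-cu^2}\big).
\]
The swap preserves both the prior and $\cC$, and $\theta_1-\theta_2\le u/\sqrt M$. By \eqref{eq:lead} and \eqref{eq:small},
\begin{equation}\label{eq:lower}
\int_\cC\R_\bt(T)\,d\bt\ge C_k/M-CM^{-3/2}.
\end{equation}

\textbf{Step 2: A more convenient selection rule.}
Let $\gamma\le1$. Since $d_T^*$ minimizes posterior expected regret, we may bound $\B_\gamma$ using any other selection rule. Let $\nu=\lfloor c_1T\rfloor$, where $c_1\le\min\{1/k,1/(2C_1)\}$ is fixed in Step 3. Let $\mathcal S$ be the nonempty set of treatments that finish with at least $\nu$ observations, and let $n^*$ be the smallest final count in $\mathcal S$. Let $\hat d$ maximize $S_{d,n^*}$ over $d\in\mathcal S$, with ties broken at random. The design and this rule are symmetric in the labels, so we may keep the ordering of Appendix~\ref{app:key}.

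Put $W_d=\sqrt M\sup_{n\ge\nu}|\phi(\hat x_{d,n})-\phi_d|$ and $W=K+\max_{d\ge2}W_d$, where the constant $K$ satisfies $2e^{-\nu K^2/M}\le1/(2k)$. By Lemma~\ref{lem:table}(b), $\Pb_\bt(W+W_1\ge z)\le Ce^{-cz^2}$. Let $j$ be the best member of $\mathcal S$, and define
\[
\mathcal N=\{\phi_1-\phi_j>4W/\sqrt M\}.
\]
If $j=1$, then $\phi_1-\phi_{\hat d}\le(W+W_1)/\sqrt M$. If $j\ge2$, then $\phi_j-\phi_{\hat d}\le2W/\sqrt M$. Consequently, outside $\mathcal N$,
\begin{equation}\label{eq:Y}
\theta_1-\theta_{\hat d}\le Y:=\frac{6(W+W_1)}{\sqrt M}\one\{u\le4(W+W_1)\},\qquad(\E_\bt Y^2)^{1/2}\le\frac{Ce^{-cu^2}}{\sqrt M}.
\end{equation}

\textbf{Step 3: The regret on $\mathcal N$.}
For $i\ge2$, let $y_i=\sin^2\min\{\phi_i+2W/\sqrt M,\pi/2\}$. On $\mathcal N$ we have $y_j<\theta_1$ and $\phi_1-\phi_{\hat d}\le3(\phi_1-\phi(y_j))$. Since $\sin2z$ is nonnegative and concave on $[0,\pi/2]$, this implies $\theta_1-\theta_{\hat d}\le9(\theta_1-y_j)$.

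On $\mathcal N$, treatment 1 is immature in every wave, and every mature treatment belongs to $\mathcal S$. By the choice of $K$, all mature means lie below $y_j$ with posterior probability at least $1/2$. If $W\le v/4$, the sample means of any two mature treatments are at least $v/(2\sqrt M)$ apart on the $\phi$ scale. The worse of the two then has $p_d\le4\exp(-\nu v^2/(16M))$.

Except on an event of probability $e^{-\nu}$, at least $T/2$ waves are quiet. By Lemma~\ref{lem:quiet}(b), the sum of $q_1\pi^{(1)}(y_j)^{-\gamma}$ over all waves is then at least
\[
A=c_2T\exp\Big(\frac{\gamma\nu v^2}{16M}\one\{W\le v/4\}\Big),
\]
where $c_2$ does not depend on $c_1$. Choose $c_1\le\varepsilon c_2$, so that $\nu\le\varepsilon A$.

Neither $A$ nor any $y_i$ depends on $\theta_1$ or on table 1. We apply Lemma~\ref{lem:quiet}(c) for each possible value of $j$, and then integrate over $\theta_1$ and table 1 using Lemma~\ref{lem:delay}:
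\[
\E[(\theta_1-\theta_{\hat d})\one_{\mathcal N}]\le e^{-\nu}+9\sum_{i\ge2}\E[(\theta_1-y_i)_+\Psi_{y_i,A,\nu}]\le e^{-\nu}+C\int\E_\bt\Big[\frac{h(A)}A\Big]d\theta_2\cdots d\theta_k .
\]
Since $h(A)\le Ch(M)\sqrt{A/M}$ and $\Pb_\bt(W>v/4)\le Ce^{-cv^2}$, the integrand is at most $Ce^{-cv^2}h(M)/M$. The integral of $e^{-cv^2}$ over $\theta_2>\dots>\theta_k$ is $O(M^{-1/2})$. So $\mathcal N$ contributes at most $Ch(M)M^{-3/2}$.

\textbf{Step 4: Other exceptional events.}
By \eqref{eq:small} and \eqref{eq:Y}, $\E[Y\one_{\cC^c}]\le CM^{-3/2}$.

Now let $\bt\in\cC$. Give each unit an independent uniform variable $U$. Assign it to treatment 1 if $U<q_1$, to treatment 2 if $U>1-q_2$, and divide the remaining interval among the other treatments. Let $b\sim\mathrm{Bin}(M,1/2)$ count the units with $U<1/2$. It is independent of the tables. Because $q_1,q_2\le1/2$, treatments 1 and 2 receive at most $b$ and $M-b$ units, respectively. The two shortfalls add up to the number of units given to the other treatments. Put
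\[
n^+=\max\{b,M-b\},\qquad n^-=\min\{b,M-b\}-\bar m,\qquad r=n^+-n^-.
\]
Then $\E r\le\sqrt M+\bar m$. Let $c_3\le1/6$ be a small constant, fixed in Step 5. For large $v_0$ we have $\bar m<\nu$ and $\Pb(r>c_3M)\le2e^{-cM}$.

Let $\Omega$ be the event that $\mathcal S=\{1,2\}$ and the other treatments receive at most $\bar m$ units. When $r\le c_3M$, the second condition implies the first. By Lemma~\ref{lem:waste}, the Cauchy--Schwarz inequality, \eqref{eq:Y} and \eqref{eq:prior},
\[
\E[Y\one_\cC\one_{\Omega^c}]\le Ch(M)^{1/4}M^{-3/2}.
\]

\textbf{Step 5: The contest between the two best treatments.}
On $\Omega$ the regret is $(\theta_1-\theta_2)\one\{\hat d=2\}$, and $n^-\le n^*\le n^+$. By symmetry, $\Pb_\bt(\Omega,\hat d=2)=\Pb_{\bt'}(\Omega,\hat d=1)$.

Condition on the variables $U$, on the tie-breaking randomization and on tables $3,\dots,k$, and suppose $r\le c_3M$. Put $X_n=S_{1,n}-S_{2,n}$. Let $\psi_0$ select treatment 1 or 2 according to the sign of $X_{n^-}$. Let $\psi$ equal $\hat d$ on $\Omega$ and $\psi_0$ elsewhere. Both rules use only the first $n^+$ entries of tables 1 and 2. Write $e(\psi)=\Pb_\bt(\psi=2)+\Pb_{\bt'}(\psi=1)$. The rule $\psi_0$ is a likelihood ratio test based on $n^-$ pairs, so Lemma~\ref{lem:test} gives
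\[
e(\psi_0)\le2\Phi(-u)+Ce^{-cu^2}(\kappa+r/M).
\]

Let $\lambda=\operatorname{logit}\theta_1-\operatorname{logit}\theta_2$ and $\beta=\cos(\phi_1-\phi_2)$. Then $\lambda\le Cu\kappa\le1$ and $\beta^{2n^+}\le e^{-u^2/2}$. Under a reference law $\Qb$, let both tables have mean $x_*=\sqrt{\theta_1\theta_2}/\beta$, whose logit is the average of the two logits. On $n^+$ pairs, $\Pb_\bt$ and $\Pb_{\bt'}$ have $\Qb$-densities $\beta^{2n^+}\exp(\pm\lambda X_{n^+}/2)$.

Put $\zeta=\max_{n^-\le n\le n^+}|X_n-X_{n^-}|$. The two rules can differ only if $|X_{n^-}|\le\zeta$, and then $|X_{n^+}|\le2\zeta$. Under $\Qb$, the integer $\zeta$ is independent of $X_{n^-}$, and every atom of $X_{n^-}$ has mass at most $C\kappa$. Therefore
\[
e(\psi)-e(\psi_0)\le Ce^{-u^2/2}\kappa\,\E_\Qb[(2\zeta+1)\sinh\lambda\zeta]\le Ce^{-u^2/2}\kappa\lambda\,\big(\E_\Qb\zeta^4\big)^{1/2}\big(\E_\Qb e^{2\lambda\zeta}\big)^{1/2}.
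\]
Doob's inequality gives $(\E_\Qb\zeta^4)^{1/2}\le C(r\sigma^2+1)$. It also gives $\E_\Qb e^{2\lambda\zeta}\le8e^{C\lambda^2\sigma^2r}\le8e^{u^2/2}$, once $c_3$ is small. Hence $e(\psi)-e(\psi_0)\le Ce^{-cu^2}(r/M+\kappa^2)$. Removing the conditioning, we obtain
\[
\Pb_\bt(\Omega,\hat d=2)\le\Phi(-u)+Ce^{-cu^2}(\kappa+v^{-7/4})+Ce^{-cM}.
\]
By \eqref{eq:lead} and \eqref{eq:small}, the contribution of $\cC\cap\Omega$ is at most $C_k/M+CM^{-3/2}$. Together with Steps 3 and 4, this proves \eqref{eq:upper}.

\textbf{Step 6: Conclusion.}
Since $\B^*\le\B_{1/2}$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give $\B^*(T)=C_k/M+O(M^{-3/2})$. They also give statement (2) and the upper bound in (1).

Let $\gamma\ge1$. The parameters in Theorem~\ref{thm:neglect} have $v\le2$, so they lie outside $\cC$. Their coordinates $(\theta_2,\dots,\theta_k)$ fill a set of volume $cM^{-1/2}$. Adding their contribution to \eqref{eq:lower} gives
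\[
\B_\gamma(T)-\B^*(T)\ge\frac c{\sqrt M}\int\frac{\Delta L}{(M\Delta^2L^2)^{1/\gamma}}\,d\Delta-\frac C{M^{3/2}},
\]
where $\Delta$ ranges as in that theorem. For $\gamma=1$, the integral equals
\[
\frac1{2M}\int_{\sqrt{\log M}}^{\log M-4\log\log M}\frac{dL}L=\frac{(1+o(1))\log\log M}{4M}.
\]
For $\gamma>1$, keep only $\frac12(\log M)^{-2}\le\Delta\le(\log M)^{-2}$. There $\Delta L\le1$ and $L\ge\frac12\log M$, so the integral is at least $cM^{-1/\gamma}(\log M)^{-3}$. This proves the lower bound in (1) and statement (3). \qed

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}
Use $\lambda,\beta,x_*$ and $\Qb$ as defined in Step 5 of Appendix~\ref{app:main}, and put $u'=u\sqrt{M'/M}$. The other tables have the same law under both hypotheses, so they act as external randomization. Let $Y_1,\dots,Y_{M'}$ be the successive outcomes from treatments 1 and 2, and let the predictable sign $\epsilon_t=\pm1$ record which of the two was used. Under $\Qb$, each $Y_t$ is Bernoulli$(x_*)$ given the past. The two $\Qb$-densities are $\beta^{M'}e^{\pm Z}$, where
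\[
Z=\sum_t\epsilon_t\Big(\frac\lambda2(Y_t-x_*)+\mu\Big),\qquad \mu=\frac\lambda2x_*+\frac12\log\frac{1-\theta_1}{1-\theta_2}.
\]
The smallest sum of error probabilities is therefore $\beta^{M'}\E_\Qb e^{-|Z|}$.

Expanding $\log(1+e^z)$ around $\operatorname{logit}x_*$ gives $|\mu|\le C\lambda^3\sigma^2$, so $M|\mu|\le Cu^3\kappa$. Since $\lambda=\int_{\phi_2}^{\phi_1}4\,dz/\sin2z$, we have $\frac\lambda2\sqrt{M'x_*(1-x_*)}=u'(1+O(u\kappa))$. Also $\beta^{M'}=e^{-u'^2/2}(1+O(u^4/M))$. Put
\[
V_t=\sum_{i\le t}\frac{\epsilon_i(Y_i-x_*)}{\sqrt{M'x_*(1-x_*)}},\qquad F(z)=e^{-u'|z|}.
\]
Then $\E_\Qb e^{-|Z|}=\E_\Qb F(V_{M'})+O((1+u)^3\kappa)$. For a standard normal variable $\mathcal Z$, we have $\E F(\mathcal Z)=2e^{u'^2/2}\Phi(-u')$. It thus suffices to prove
\begin{equation}\label{eq:clt}
|\E_\Qb F(V_{M'})-\E F(\mathcal Z)|\le C(1+u)^3\kappa.
\end{equation}

We use Lindeberg replacement with Gaussian smoothing, as in \citet{Bolthausen}. The increments of the martingale $V$ have conditional variance $1/M'$ and are bounded by $C\kappa$. Let $F_s(z)=\E F(z+\sqrt s\mathcal Z)$ and $s_t=\kappa^2+1-t/M'$. Since $F$ is $u$-Lipschitz, the difference in \eqref{eq:clt} is, up to an error $2u\kappa$, the telescoping sum
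\[
\sum_{t=1}^{M'}\E\Big[F_{s_t}(V_t)-F_{s_t}\big(V_{t-1}+\mathcal Z/\sqrt{M'}\big)\Big].
\]
As a distribution, $F''=u'^2F-2u'\delta_0$. Hence $|F_s'''(z)|\le u^3+Cus^{-1}e^{-|z|/\sqrt s}$. In each term of the sum, the two increments have the same conditional mean and variance, and $\sqrt{s_t}\ge\kappa\ge M^{-1/2}$. Taylor's formula bounds the $t$th term in absolute value by
\[
\frac{C\kappa}M\Big(u^3+\frac u{s_t}\E e^{-|V_{t-1}|/\sqrt{s_t}}\Big).
\]
The last expectation is at most $C(\sqrt{s_t}+\kappa^{1/4})$. This follows from Proposition~\ref{prop:cited}(b) when $t-1\ge M'/2$, and from $s_t\ge1/4$ otherwise. Finally,
\[
\frac1M\sum_t\big(s_t^{-1/2}+\kappa^{1/4}s_t^{-1}\big)\le C\big(1+\kappa^{1/4}\log(e/\kappa)\big)\le C,
\]
which proves \eqref{eq:clt}. \qed

\section{Proof of Lemma~\ref{lem:delay}}\label{app:delay}
Let $\theta$ be uniform on $[0,1]$, so that the integral equals $\E[(\theta-y)_+\Psi]$. Write $\pi_n=\pi_n(y)$, which is a martingale. All indices below are less than $\nu$. Put
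\[
a_n=\frac A{n+1},\quad L_n=\log a_n,\quad \ell=1+\log\frac1{1-y},\quad \xi_n=\sqrt{\frac{L_n}{9(n+1)\ell}},\quad o_n=\frac{\sqrt{1-y}}{(n+1)\xi_n}.
\]
Since $a_n\ge1/\varepsilon$, we may assume that every $L_n$ is large.

Stopping when $\pi_n$ first falls to $z$ or below gives $\Pb(\theta>y,\min_n\pi_n\le z)\le z$. As $\pi_n^\gamma\ge\pi_n$, the exponential term of $\Psi$ contributes at most $4/A$. It remains to treat the indicator.

\textbf{Step 1: Local estimates.}
Call a state $(n,S_n)$ \emph{low} if $\pi_n\le a_n^{-1/2}$. In a low state, we claim that
\begin{enumerate}
\item[(i)] decreasing $S_n$ by one multiplies $\pi_n$ by at most $1-\xi_n$;
\item[(ii)] $\E[(\theta-y)_+\mid\cF_n]\le o_n\pi_n$;
\item[(iii)] $\E[\pi_{n+1}^{3/4}\mid\cF_n]\le(1-c\xi_n^2)\pi_n^{3/4}$.
\end{enumerate}
Let $x=S_n/(n+1)$. By Lemma~\ref{lem:table}(c), $x<y$ and $(n+1)\dKL(x,y)\ge L_n/9$. Put $\xi=(y-x)/\sqrt{y(1-x)}$. Using $\log\frac1{1-z}\le z(1+\log\frac1{1-z})$ at $z=(y-x)/(1-x)\le y$, we get
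\[
\dKL(x,y)=\int_x^y\frac{t-x}{t(1-t)}\,dt\le\frac{y-x}y\log\frac{1-x}{1-y}\le\ell\xi^2 .
\]
Thus $\xi\ge\xi_n$, and (i) follows from Lemma~\ref{lem:table}(d).

The posterior is log-concave, so its hazard rate is nondecreasing. By Lemma~\ref{lem:table}(d), its mean excess over $y$ is at most $y(1-y)/((n+1)(y-x))\le\sqrt{1-y}/((n+1)\xi)$. This gives (ii).

For (iii), put $\rho=(n+1)/(n+2)$. The next entry is a failure with probability $\rho(1-x)$. In that case $\pi_{n+1}=\pi_n-yb(S_n)\le\pi_n(1-y)/(1-x)$. So $\pi_{n+1}/\pi_n$ is the likelihood ratio of a Bernoulli law with failure probability at most $\rho(1-y)$ against one with failure probability $\rho(1-x)$. From $(1-y)^{n+1}\le\pi_n\le1/2$ we get $(n+1)y\ge1/2$, and hence $1-\rho(1-y)\le3y$. The two failure probabilities therefore differ, on the $\phi$ scale, by at least
\[
\frac{\rho(y-x)}{2\sqrt{3y(1-x)}}\ge c\xi.
\]
Their Hellinger affinity is $\E[(\pi_{n+1}/\pi_n)^{1/2}\mid\cF_n]\le1-c\xi^2$. The Cauchy--Schwarz inequality now gives (iii).

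\textbf{Step 2: Paths on which $\pi_n$ becomes very small.}
Put $J_n=a_nL_n$ if $\gamma=1$, and $J_n=a_n^{(1+1/\gamma)/2}$ if $\gamma<1$. Let $\tau$ be the first $n<\nu$ with $\pi_n<1/J_n$, and let $\tau=\infty$ if there is none. The state at $\tau$ is low, so (ii) gives
\[
\E[(\theta-y)_+;\tau<\infty]\le\E[o_\tau/J_\tau;\tau<\infty].
\]
Since $\pi_\tau\le1/2$, we have $\Pb(n<\tau<\infty)\le2\Pb(\theta<y,\pi_n\ge1/J_n)$. By Hoeffding's inequality, $\pi_n\ge1/J_n$ forces $S_n/(n+1)\ge y-C\sqrt{L_n/(n+1)}$. Applying Hoeffding's inequality again and integrating over $\theta<y$ gives
\[
\Pb(n<\tau<\infty)\le C\sqrt{L_n/(n+1)}.
\]
For $n=0$, the right side also bounds $\Pb(\tau=0)$. Now $o_n\sqrt{L_n/(n+1)}=3\sqrt{(1-y)\ell}/(n+1)\le C/(n+1)$, and $o_n/J_n$ varies by a bounded factor on dyadic blocks. Therefore
\[
\E[(\theta-y)_+;\tau<\infty]\le C\sum_{i\ge0:\,2^i\le\nu}\frac1{2^iJ_{2^i-1}}\le C\,\frac{h(A)}A .
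\]
Indeed, the terms are $1/(A\log(A/2^i))$ when $\gamma=1$, and they form a geometric series when $\gamma<1$.

If $\gamma<1$ and $\tau=\infty$, then $\sum_n\pi_n^{-\gamma}\le\sum_na_n^{(1+\gamma)/2}\le C\varepsilon^{(1-\gamma)/2}A$. This is below $A/4$ for small $\varepsilon$, which settles the case $\gamma<1$.

\textbf{Step 3: The remaining paths when $\gamma=1$.}
States that are not low contribute at most $\sum_na_n^{1/2}\le2\sqrt\varepsilon A\le A/8$ to $\sum_n1/\pi_n$. Put
\[
I_n=\one\{1/J_n\le\pi_n\le a_n^{-1/2}\},\qquad V=\sum_nI_n/\pi_n.
\]
If $\tau=\infty$ and the indicator in $\Psi$ equals one, then $V\ge A/8$. So it suffices to show that $\E[(\theta-y)_+V^2]\le CA\log\log A$. By (ii),
\[
\E[(\theta-y)_+V^2]\le2\sum_n\E\Big[\frac{I_n}{\pi_n}\sum_{m\ge n}I_mo_m\Big].
\]
Let $K_m=o_mJ_m^{3/4}/\xi_m^2$, so that $I_mo_m\le K_mI_m\xi_m^2\pi_m^{3/4}$. As a function of $m$, $K_m$ is proportional to $(m+1)^{-1/4}L_m^{-3/4}$, which decreases because $L_m>3$. The process $\pi_m^{3/4}$ is a supermartingale, and summing (iii) gives
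\[
\E\Big[\sum_{m\ge n}I_mo_m\,\Big|\,\cF_n\Big]\le CK_n\pi_n^{3/4}.
\]
Under the uniform prior, $S_n$ is uniform on $\{0,\dots,n\}$. By (i) and a geometric sum, $\E[I_n\pi_n^{-1/4}]\le4J_n^{1/4}/((n+1)\xi_n)$. Altogether,
\[
\E[(\theta-y)_+V^2]\le C\sum_n\frac{o_nJ_n}{(n+1)\xi_n^3}\le C\sqrt{1-y}\,\ell^2\sum_n\frac A{(n+1)L_n}\le CA\log\log A,
\]
because $\sqrt{1-y}\,\ell^2$ is bounded on $(0,1)$. \qed

\section{Proof of Lemma~\ref{lem:waste}}\label{app:waste}
Put $\delta=v/\sqrt M$ and $w=v^{1/16}$, and use the maturity level $\nu=\lceil Mv^{-7/4}\rceil$. Then $\nu\delta^2\ge w^4$, $\nu\ge w^4/4$ and $\phi_1-\phi_2\le w/\sqrt M\le w/\sqrt\nu\le\delta/w$. Taking $v_0$ large makes $w$ as large as needed. By Lemma~\ref{lem:table}(b) on $O(\log v)$ dyadic blocks, the event
\[
E=\big\{|\phi(\hat x_{d,n})-\phi_d|\le w/\sqrt n\ \text{ for all $d$ and }\nu\le n\le M\big\}
\]
has probability at least $1-Ce^{-cw^2}$. Define $y$ by $\phi(y)=\phi_1+2w/\sqrt\nu$. On $E$, in every wave, all mature means lie below $y$ with posterior probability at least $1/2$. Moreover, on $E$,
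\begin{equation}\label{eq:sep}
p_d\le Ce^{-cw^4}\quad\text{whenever $d\ge3$ and both $d$ and some better treatment are mature.}
\end{equation}

\textbf{Case 1: Quiet waves in which a treatment $j\in\{1,2\}$ is immature.}
On $E$, \eqref{eq:sep} and Lemma~\ref{lem:quiet}(b) give $G\le Ce^{-cw^4}$ and $q_j\pi^{(j)}(y)^{-\gamma}\ge e^{c'w^4}$ for a constant $c'>0$. Put $A=\nu e^{c'w^4}\ge\nu/\varepsilon$ and $\Psi=\Psi_{y,A,\nu}$. By Lemma~\ref{lem:quiet}(c), the probability that $E$ holds and there are at least $\nu$ such waves is at most $\E_{\theta_j}\Psi$.

Define $\vartheta$ by $\phi(\vartheta)=\phi(y)+1/\sqrt\nu$, so that $\vartheta-y\ge c\sigma/\sqrt\nu$. Monotonicity and Lemma~\ref{lem:delay} give
\[
\E_\vartheta\Psi\le\frac{Ch(A)}{A(\vartheta-y)^2}\le\frac{Ch(M)e^{-cw^4}}{\sigma^2}.
\]
The variable $\Psi$ is at most 2 and depends on fewer than $\nu$ entries. By Lemma~\ref{lem:table}(a), $(1+\chi^2(\theta_j,\vartheta))^\nu\le e^{Cw^2}$. The Cauchy--Schwarz inequality then gives $\E_{\theta_j}\Psi\le Ce^{-cw^4}\sqrt{h(M)}/\sigma$.

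\textbf{Case 2: Quiet waves in which treatments 1 and 2 are both mature.}
On $E$, we have $|\phi(\hat x_{j,m_j})-\phi_2|\le2w/\sqrt{m_j}$ for $j=1,2$. Also $m_j\theta_2(1-\theta_2)\ge1$. By Lemma~\ref{lem:table}(a) and (c), each of the two posteriors has mass at least $e^{-Cw^2}$ on either side of $\theta_2$. Hence $1-p_1$ and $1-p_2$ are at least $e^{-Cw^2}$. Every other treatment has $p_d\le1/4$, by Lemma~\ref{lem:quiet}(b) or \eqref{eq:sep}. Thus $G\ge\min_d(1-p_d)\ge e^{-Cw^2}$.

By \eqref{eq:sep} and Lemma~\ref{lem:q}, every mature $d\ge3$ then has $q_d\le Ce^{-cw^4}$. By Markov's inequality, the probability that $E$ holds and these treatments receive more than $\nu$ units in such waves is at most $Cv^{7/4}e^{-cw^4}$.

\medskip
Finally, Lemma~\ref{lem:quiet}(a) leaves at most $C_1\nu$ waves that are not quiet, except with probability $e^{-\nu}$. Each treatment receives at most $\nu+N$ units in waves in which it is immature. Outside all the exceptional events, treatments $3,\dots,k$ therefore receive at most $C\nu$ units. The exceptional events have total probability at most $Ce^{-cw^2}\sqrt{h(M)}/\sigma$, as claimed. \qed

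\end{document}
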